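# Randomized Signature Beats Signature: The Optimal Approximation Rate of a Reservoir

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately linear readouts of one $k$-dimensional reservoir can approximate all analytic controlled differential equations, on all Banach spaces and for all $d$-dimensional controls of bounded length. The best error achievable by any $k$ features is shown to be $k^{-(1+o(1))\log\log k/\log d}$. The truncated signature and its Gaussian Johnson–Lindenstrauss projections cannot do better than a fixed power of $k$. An untrained randomized signature with tanh activation and sparse random matrices achieves $k^{-c\log\log k}$ with high probability. It is therefore superpolynomially more accurate than the signature of the same dimension, and optimal among all reservoirs up to the constant $c$.

The proofs use an expansion of solutions along inscribed polygons, Young integration, the Cauchy–Leray formula and propagation of smallness.

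## 1 Introduction

Reservoir computing learns an input-output map by feeding the input into a fixed dynamical system and regressing on its state. Its cost is governed by the dimension of that system, so one wants to know how much accuracy a given dimension buys.

Consider a controlled ordinary differential equation (CODE) on a Banach space,

$$dY_t=\sum_{i=1}^d V_i(Y_t)\,du^i_t,\qquad Y_0=y, \tag{1}$$

with analytic vector fields and an analytic observable $f$. Cuchiero, Gonon, Grigoryeva, Ortega and Teichmann [1, 2] asked whether $f(Y_t)$ can be approximated by regression on a random system of moderate dimension. They compared two reservoirs:

- The *truncated signature*, consisting of the iterated integrals of $u$ up to some level.
- The *randomized signature*, the solution in $\mathbb R^k$ of
$$dX_t=\sum_{i=1}^d\sigma(A_iX_t+b_i)\,du^i_t,\qquad X_0=0, \tag{2}$$
with random $A_i,b_i$ and an activation $\sigma$ acting on each component.

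In [1] the second is motivated as a Johnson–Lindenstrauss (JL) compression of the first. The estimate proved there concerns a variant of (2) that contains the signature as a forcing term. On this view, randomization can at best preserve the power of the signature. We prove that it does much more.

| Features, $k$ in number | Worst-case error over analytic CODEs |
|---|---|
| Truncated signature | at least $k^{-C}$ |
| Gaussian projection of the signature, of any level | at least $k^{-C}$ |
| Sparse randomized signature | at most $k^{-c\log\log k}$ |
| Best possible features | $k^{-(1+o(1))\log\log k/\log d}$ |

The bounds do not depend on the dimension of the state space of (1), and they require no short-time assumption.

Later work on (2) established universality [3], infinite-width limits [4, 5], and reconstruction of signature terms from the flow over all initial values [6]. Random reservoirs in discrete time are known to achieve the Monte Carlo rate $k^{-1/2}$ [7]. The rates for truncated signatures of analytic functionals in [8] are geometric in the level, hence polynomial in the dimension. Experiments have favoured (2) over the truncated signature [9]. To our knowledge, neither the optimal rate nor any superpolynomial rate was known for nonlinear analytic CODEs.

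The mechanism is as follows. All analytic CODEs lie extremely close to one space of low dimension, and every neuron of (2) is itself such a CODE. The neurons that were drawn therefore nearly span most neurons that could have been drawn. Analyticity in the weights extends this to certain special neurons, from which every analytic CODE can be built.

Several ingredients are borrowed. Bounding widths through holomorphy follows Cohen and DeVore [10], and describing a path by the signatures of its pieces is standard in rough path numerics [11]. Signatures of nonlinearly lifted paths appear in [12]. We also use the maximal volume principle [13] with a leave-one-out argument, and the ray argument of Brudnyi and Ganzburg [14].

## 2 Analytic controlled differential equations and the best possible reservoir

Fix $d\ge2$ and $R,L>0$, and put $|v|=\sum_i|v^i|$ for vectors. A *control* is a piecewise $C^1$ path $u:[0,1]\to\mathbb R^d$ with $u_0=0$. Let $\mathcal U_L$ be the set of controls of length $\int|\dot u|\le L$. Let $\mathcal B$ be the space of bounded complex functions on $\mathcal U_L$, with the supremum norm $\|\cdot\|$. Since $\mathcal U_L$ is closed under stopping, estimates at time $1$ hold at all times.

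For a word $w=i_1\dots i_m$, the signature coordinate is

$$S^w(u)=\int_{0<t_1<\dots<t_m<1}du^{i_1}_{t_1}\cdots du^{i_m}_{t_m}.$$

**Definition 2.1.** The class $\mathcal A=\mathcal A(R,L)$ consists of the maps $F(u)=f(Y_1)$ arising from (1) with the following data.

- $\Omega$ is an open subset of a complex Banach space $E$.
- $V_i:\Omega\to E$ and $f:\Omega\to\mathbb C$ are holomorphic, with $\|V_i\|\le R$ and $|f|\le1$.
- For every $u\in\mathcal U_L$ the solution exists, and the open unit ball around each $Y_t$ lies in $\Omega$.

*Remark* 2.2. After complexifying and rescaling, this covers every real analytic system on $\mathbb R^n$ whose trajectories stay in a bounded set. It also covers linear systems with bounded operators, and tanh networks of any width with bounded absolute row sums.

For a subspace $H\subset\mathcal B$ put

$$\operatorname{err}(H)=\sup_{F\in\mathcal A}\inf_{G\in H}\|F-G\|,\qquad \mathcal W_k=\inf_{\dim H\le k}\operatorname{err}(H).$$

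The Kolmogorov width $\mathcal W_k$ bounds from below the error of linear readouts of any $k$ features, however they are computed.

**Theorem 2.3.** *As $k\to\infty$,*

$$\mathcal W_k=k^{-(1+o(1))\log\log k/\log d}.$$

The lower bound uses only linear systems. To leading order, nonlinearity and the horizon $L$ thus cost nothing. The signature does not realize this rate.

**Proposition 2.4.**

*(a) If $H$ is spanned by the $S^w$ with $|w|\le M$, then $\operatorname{err}(H)\ge e^{-\pi(M+1)/(RL)}$, while $\dim H\ge d^M$.*

*(b) Let $k\ge2$ and let $M$ be arbitrary. Let $H$ be spanned by $1$ and the functions $\sum_{|w|\le M}g_{jw}S^w$, $j\le k$, with independent standard Gaussian $g_{jw}$. With probability at least $1-2/k$ we have $\operatorname{err}(H)\ge k^{-C}$, where $C=C(d,R,L)$.*

Analyticity cannot be replaced by any finite smoothness.

**Proposition 2.5.** *Let $L=2$ and $r\ge1$. Replace $\mathcal A$ by the systems on $\mathbb R^2$ for which $V_i$ and $f$ have $C^r$ norm at most $1$. Then $\mathcal W_k\ge c_r(\log k)^{-r(r+1)}$ for $k\ge2$.*

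## 3 Sparse randomized signature attains the optimal rate

**Definition 3.1.** An activation $\sigma:\mathbb R\to\mathbb R$ is *admissible* if it has a bounded holomorphic extension to a strip $|\operatorname{Im}z|<\kappa$ and, for some $c>0$,

$$\max_{|b|\le1/2}|\sigma^{(m)}(b)|\ge c^m\,m!\qquad(m\ge1).$$

The functions tanh and arctan and the logistic function are admissible. Their odd Taylor coefficients at $0$ have modulus at least $c^m$. For even $m$, expand $\sigma^{(m)}(b)$ to first order at $b=\epsilon^m$, with $\epsilon$ a small constant.

We use sparse matrices, as is customary for echo state networks [15].

**Definition 3.2.** Fix an integer $\Delta\ge2$. The *sparse randomized signature* is the solution of (2) with

$$(A_ix)^j=\sum_{l=1}^{\Delta}a_{j,i,l}\,x^{\pi(j,i,l)}.$$

The indices $\pi(j,i,l)$ are uniform on $\{1,\dots,k\}$. The weights $a_{j,i,l}$ and biases $b_i^j$ are uniform on $[-1,1]$. All these variables are independent.

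This law depends neither on the target nor on $R$ and $L$. From now on, constants $c,C>0$ depend only on $d,R,L,\sigma,\Delta$. Our main result is the following.

**Theorem 3.3.** *Let $\sigma$ be admissible. There are $c,C>0$ such that, for large $k$, the following holds with probability at least $1-k^{-c}$. For every system in $\mathcal A$ there is a readout $(\beta_0,\beta)$ with*

$$\sup_{u\in\mathcal U_L}\ \sup_{t\le1}\big|f(Y_t)-\beta_0-\beta\cdot X_t\big|\le\varepsilon_k:=k^{-c\log\log k},\qquad|\beta|\le\varepsilon_k^{-C}.$$

One draw of the reservoir serves all systems. For real outputs the readout can be taken real. Accuracy $\varepsilon$ requires only the dimension $\varepsilon^{-O(1/\log\log(1/\varepsilon))}$, with readout weights polynomial in $1/\varepsilon$.

**Corollary 3.4.** *Let $F\in\mathcal A$ be real. Let $(u,Z)$ have any law on $\mathcal U_L\times\mathbb R$ with $\mathbb E[Z|u]=F(u)$ and $\operatorname{Var}(Z|u)\le1$. Fix a reservoir satisfying Theorem 3.3 with $k=\lceil n^{1/(c\log\log n)}\rceil$. Let $\hat F$ be the least squares readout fitted on $n$ independent copies of $(u,Z)$, clipped to $[-1,1]$. Then, for large $n$,*

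$$\mathbb E|\hat F(u)-F(u)|^2\le n^{-1+C/\log\log n}.$$

The main analytic input to Theorem 3.3 is a substitute for the signature expansion. For multi-indices $\alpha_j$, call

$$I(u)=\int_{0<t_1<\dots<t_r<1}u_{t_1}^{\alpha_1}\,du^{i_1}_{t_1}\cdots u_{t_r}^{\alpha_r}\,du^{i_r}_{t_r}$$

a *form integral* of depth $r\ge1$ and degree $\sum_j|\alpha_j|$. The *mass* of a linear combination, or of a polynomial, is the sum of the moduli of its coefficients.

**Theorem 3.5.** *There is $z_0\in(0,1]$ with the following property for all large $q$. If $F\in\mathcal A$ and $z\in[0,z_0]$, then $u\mapsto F(zu)$ lies within $q^{-q/2}$ of a constant plus a combination of form integrals. These have depth at most $q$ and degree at most $\lceil q\log q\rceil$, and the combination has mass at most $q^{Cq}$.*

Thus $q$ integrations give factorial accuracy, where the signature gives only geometric accuracy.

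*Remark* 3.6. The results are asymptotic in $k$, and we do not show that $c$ in Theorem 3.3 can be taken equal to $1/\log d$. The proof uses sparsity and bounded weights, so it does not cover dense Gaussian matrices.

## References

[1] C. Cuchiero, L. Gonon, L. Grigoryeva, J.-P. Ortega, J. Teichmann, *Expressive power of randomized signature*, NeurIPS 2021 workshop paper.

[2] C. Cuchiero, L. Gonon, L. Grigoryeva, J.-P. Ortega, J. Teichmann, *Discrete-time signatures and randomness in reservoir computing*, arXiv:2010.14615.

[3] F. Biagini, L. Gonon, N. Walter, *Universal randomised signatures for generative time series modelling*, preprint, 2024.

[4] N. Muça Cirone, M. Lemercier, C. Salvi, *Neural signature kernels as infinite-width-depth-limits of controlled ResNets*, ICML 2023.

[5] F. Piatti, T. Cass, W. F. Turner, *Random controlled differential equations*, arXiv:2512.23670.

[6] M. Glückstad, N. Muça Cirone, J. Teichmann, *Signature reconstruction from randomized signatures*, arXiv:2502.03163.

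[7] L. Gonon, L. Grigoryeva, J.-P. Ortega, *Approximation bounds for random neural networks and reservoir systems*, Ann. Appl. Probab. 33 (2023), 28–69.

[8] B. Horvath, W. Su, W. Su, B. Wang, R. Zhang, *How fast do signatures learn? Statistical theory and applications for path regression*, arXiv:2607.17865.

[9] E. Monzio Compagnoni et al., *On the effectiveness of randomized signatures as reservoir for learning rough dynamics*, arXiv:2201.00384.

[10] A. Cohen, R. DeVore, *Kolmogorov widths under holomorphic mappings*, IMA J. Numer. Anal. 36 (2016).

[11] J. Morrill et al., *Neural rough differential equations for long time series*, ICML 2021.

[12] F. Király, H. Oberhauser, *Kernels for sequentially ordered data*, J. Mach. Learn. Res. 20 (2019).

[13] S. Goreinov, E. Tyrtyshnikov, *The maximal-volume concept in approximation by low-rank matrices*, Contemp. Math. 280 (2001).

[14] Yu. Brudnyi, M. Ganzburg, *On an extremal problem for polynomials in $n$ variables*, Math. USSR Izv. 7 (1973).

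[15] H. Jaeger, *The "echo state" approach to analysing and training recurrent neural networks*, GMD Report 148, 2001.

[16] R. M. Range, *Holomorphic Functions and Integral Representations in Several Complex Variables*, Springer, 1986.

[17] T. Lyons, M. Caruana, T. Lévy, *Differential Equations Driven by Rough Paths*, Springer, 2007.

[18] L. Györfi, M. Kohler, A. Krzyżak, H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

## A Tools from complex analysis

The first lemma is a classical form of the two-constants theorem.

**Lemma A.1.** *Let $U\subset\mathbb C$ be a connected open neighbourhood of $[0,1]$, let $U'\subset U$ be compact, and let $\gamma>0$. There is $\vartheta>0$ with the following property. If $g$ is holomorphic on $U$ with $|g|\le1$, and $|g|\le\delta$ on a subset of $[0,1]$ of measure $\gamma$, then $|g|\le\delta^\vartheta$ on $U'$.*

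*Proof.* Take an interval of small fixed length $\ell$ in which the subset has density at least $\gamma$. Interpolate $g$ at $j$ points of the subset in this interval, spaced at least $\gamma\ell/(2j)$ apart. On the disc with this interval as diameter we get $|g|\le(C/\gamma)^j\delta+(C_U\ell)^j$. Optimize over $j$ and apply the three circles theorem along a chain of discs. This gives the claim up to a constant factor, which disappears on applying it to powers of $g$. $\square$

**Lemma A.2.** *For $0<\rho\le1$ there is $\vartheta>0$, independent of $P\ge1$, with the following property. Let $g$ be holomorphic and bounded by $1$ on the sup-norm $\rho$-neighbourhood of $Q=[-1,1]^P$ in $\mathbb C^P$. Suppose $|g|\le\delta$ on $Q$ outside a set of normalized measure at most $4^{-P}$. Then $|g|\le\delta^\vartheta$ on every polydisc of radius $\rho/4$ centred in $[-\frac12,\frac12]^P$.*

*Proof.* Fix $x\in Q$ and let $y$ be uniform in $Q$. For $t\in[\frac12,1]$, the point $x+t(y-x)$ has density at most $2^P$. It is therefore exceptional with probability at most $\frac12$. Hence, for some $y$, we have $|g(x+t(y-x))|\le\delta$ on a set of $t$ of measure at least $\frac14$. This function of $t$ is holomorphic within $\rho/2$ of $[0,1]$. Lemma A.1 gives $|g(x)|\le\delta^{\vartheta_1}$, and this holds for all $x\in Q$.

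A point of the polydisc has the form $x+iy$ with $\|x\|_\infty\le\frac34$ and $\|y\|_\infty\le\rho/4$. The function $g(x+ty)$ is holomorphic for $|t|<4$ and bounded by $\delta^{\vartheta_1}$ on $[0,1]$. Apply Lemma A.1 at $t=i$. $\square$

**Lemma A.3.** *Let $N$ be a complex norm on $\mathbb C^n$, and let $P$ be a homogeneous polynomial of degree $m\ge1$ with $|P|\le N^m$. Then $2^{-2m-n}P$ is a convex combination of powers $\nu^m$ of linear forms with $|\nu|\le N$.*

*Proof.* Choose a complex norm $\tilde N$, smooth away from $0$, with $N/2\le\tilde N\le N$. Put $\varrho=\tilde N^2-1$. For $\tilde N(\zeta)=1$, the form $\nu_\zeta=\partial\varrho(\zeta)$ satisfies $\nu_\zeta(\zeta)=1$ and $|\nu_\zeta|\le\tilde N$.

The Cauchy–Leray formula for smooth bounded convex domains [16, §IV.3] states that, for entire $g$ and $\tilde N(z)<1$,

$$g(z)=\int_{\tilde N=1}\frac{g(\zeta)\,d\omega(\zeta)}{(1-\nu_\zeta(z))^n},\qquad \omega=(2\pi i)^{-n}\,\partial\varrho\wedge(\bar\partial\partial\varrho)^{n-1}.$$

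The measure $\omega$ is nonnegative, because the Levi form of the convex function $\varrho$ is. Taking $g=1$ and $z=0$ shows that it has total mass one. Now take $g=P$ and compare terms of degree $m$:

$$P=\binom{m+n-1}{m}\int P(\zeta)\,\nu_\zeta^m\,d\omega(\zeta).$$

The binomial coefficient is at most $2^{m+n}$, and $|P(\zeta)|\le2^m$. The set of powers $\nu^m$ is compact and closed under multiplication by scalars of modulus at most one. The claim follows. $\square$

## B Controlled differential equations with complex controls

Write $[v]$ for the straight segment with increment $v$, and $*$ for concatenation. Outputs do not depend on the parametrization of the control. For $w=i_1\dots i_m$ put $V_w=V_{i_1}\cdots V_{i_m}\mathrm{id}$, with vector fields acting as derivations.

**Lemma B.1.** *Suppose $B(x,\frac12)\subset\Omega$. Then $\|V_w(x)\|\le(4eR)^{|w|}|w|!$. A control of length $\lambda\le1/(8eR)$ satisfies $\sum_{|w|=m}|S^w|\le\lambda^m/m!$ and steers $x$ to*

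$$x+\sum_{w\ne\emptyset}S^wV_w(x).$$

*Proof.* The solution stays in $B(x,\frac14)$. On that ball, Cauchy's estimate on nested balls gives $\|V_w\|\le(4R|w|)^{|w|}$. The bound on $S^w$ follows by integrating over the simplex. Iterating the integral equation $m$ times then leaves a remainder of at most $2^{-m}$. $\square$

For a complex control $v$ define the norm

$$N(v)=\sup_{r\ge1}\ \sup_{t_0\le\dots\le t_r}r^{-1/3}\sum_{j=1}^r|v_{t_j}-v_{t_{j-1}}|.$$

It is at most the length of $v$, and it is much smaller for oscillating paths.

**Lemma B.2.** *There is $\eta=\eta(R,L)>0$ such that every $F\in\mathcal A$ is defined by (1), and bounded by $1$, on the following complex controls:*

*(a) $zu$, where $u\in\mathcal U_L$ and $\operatorname{dist}(z,[0,1])<\eta$;*

*(b) all $v$ with $N(v)<\eta$.*

*In both cases $F$ is holomorphic in any finite set of parameters that enter the control affinely.*

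*Proof.* By Cauchy's estimate, each $V_i$ is $2R$-Lipschitz on the ball of radius $\frac12$ around any point of a trajectory.

(a) Let $x\in[0,1]$ be nearest to $z$. By Gronwall's lemma, the solutions driven by $zu$ and $xu$ differ by at most $\eta RLe^{2RL}$. This is less than $\frac12$ for small $\eta$.

(b) In any partition, the $r$ largest increments of $v$ sum to at most $(2r)^{1/3}N(v)$. So the $r$-th largest is at most $2r^{-2/3}N(v)$. For $p=7/4$, the $p$-variation therefore satisfies $\|v\|_p\le CN(v)$. Until $Y$ leaves $B(y,\frac12)$, Young's inequality [17, Ch. 1] gives

$$\|Y\|_p\le C\,(R+2R\|Y\|_p)\,\|v\|_p.$$

For small $\eta$ this forces $\|Y\|_p\le\frac14$, so $Y$ never leaves the ball.

Holomorphic dependence on parameters is standard for ordinary differential equations. $\square$

In the next two lemmas, $G$ is the output of a holomorphic CODE that is defined and bounded by $1$ for all complex controls with $N<4$. We identify a polygon that starts at $0$ and has $n$ further vertices with a point of $\mathbb C^{dn}$.

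**Lemma B.3.** *For all integers $n,K\ge1$ there is a polynomial $Q$ in the vertices, of degree at most $K$ and mass at most $e^{C(K+n)}$, such that $|G-Q|\le e^{-K}$ on complex polygons of length at most $1$.*

*Proof.* Expand $G=\sum_mP_m$ into homogeneous polynomials on $\mathbb C^{dn}$. Cauchy's estimate gives $|P_m|\le(N/4)^m$. On polygons of length at most $1$, the terms with $m>K$ sum to at most $e^{-K}/2$.

The norm $N$ is the supremum of the moduli of the forms $r^{-1/3}\lambda$, where

$$\lambda(v)=\sum_{j=1}^r\xi_j\cdot(v_{t_j}-v_{t_{j-1}}),\qquad\|\xi_j\|_\infty\le1.$$

Such a $\lambda$ has mass at most $2dr$, and $|\lambda(v)|$ is at most the length of $v$. The forms $r^{-1/3}\lambda$ make up a compact balanced set. By the bipolar theorem, their convex hull is the dual unit ball of $N$.

By Lemma A.3, for $m\ge1$ the polynomial $2^{-dn}P_m$ is therefore a convex combination of products $\prod_{j\le m}r_j^{-1/3}\lambda_j$. Put $\Pi=\prod_jr_j$. Such a product has mass at most $(2d)^m\Pi^{2/3}$, and its modulus is at most $\Pi^{-1/3}$ on polygons of length at most $1$.

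Let $T=2^{dn+1}Ke^K$. For $1\le m\le K$, discard the products with $\Pi>T^3$. The resulting error is at most $2^{dn}K/T=e^{-K}/2$. What remains has mass at most $1+2^{dn}K(2d)^KT^2$. $\square$

The next lemma is a parametrix expansion in the manner of Levi, with chords as the first approximation.

**Lemma B.4.** *Let $u$ be a control of length at most $\frac12$. Given $0=t_0<t_1<\dots<t_r$ and letters $i_1,\dots,i_r$, put*

$$\gamma_r=c_1*\dots*c_r,\qquad c_j=[u_{t_j}-u_{t_{j-1}}-h_je_{i_j}]*[h_je_{i_j}].$$

*For a function $\Psi$ of these data, write*

$$\mathcal I_r\Psi=\sum_{i_1,\dots,i_r}\int_{0<t_1<\dots<t_r<1}\partial_{h_1}\cdots\partial_{h_r}\Psi\big|_{h=0}\,du^{i_1}_{t_1}\cdots du^{i_r}_{t_r}.$$

*Then, for $q\ge1$,*

$$\Big|G(u)-\sum_{r=0}^{q-1}\mathcal I_r\,G\big(\gamma_r*[u_1-u_{t_r}]\big)\Big|\le\frac{q^{q/3}}{q!}.$$

*Proof.* Fix a prefix $\gamma$ and a time $s$. Let $x(v)$ be the state after $\gamma*[v]$. Let $g_t(x)$ be the output obtained by starting at $x$ and following $u|_{[t,1]}$. It satisfies $\partial_tg_t=-\sum_i(Dg_t\,V_i)\,\dot u^i_t$. Hence, with $v=u_t-u_s$,

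$$-\frac{d}{dt}\,g_t\big(x(u_t-u_s)\big)=\sum_iDg_t\big(x(v)\big)\big(V_i(x(v))-\partial_ix(v)\big)\,\dot u^i_t.$$

The vector $V_i(x(v))-\partial_ix(v)$ is the derivative at $h=0$ of the state after $\gamma*[v-he_i]*[he_i]$. Integrating from $s$ to $1$ gives

$$\begin{aligned}G(\gamma*u|_{[s,1]})={}&G(\gamma*[u_1-u_s])\\&+\sum_i\int_s^1\partial_h\big|_0\,G\big(\gamma*[u_t-u_s-he_i]*[he_i]*u|_{[t,1]}\big)\,du^i_t.\end{aligned}$$

Apply this identity $q$ times, starting with the empty prefix. For small $h$ all controls involved have length below $1$, and bounded holomorphy justifies differentiating under the integrals. The remainder is $\mathcal I_q\,G(\gamma_q*u|_{[t_q,1]})$.

Suitably parametrized, the control in the remainder is the sum of a path of length at most $\frac12$ and $q$ disjoint tents of heights $|h_j|$. Any $r$ increments of the tents sum to at most $2\min(r,q)\max_j|h_j|$. For $|h_j|\le q^{-1/3}$ the control therefore has $N\le\frac12+2<4$. Cauchy's estimate bounds the mixed derivative by $q^{q/3}$. The sum over letters and the integral contribute at most $2^{-q}/q!$. $\square$

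## C Proofs

### C.1 Proof of Theorem 2.3

*Upper bound.* Fix an integer $s\ge3$. Let $M$ be large, and put $n=\lfloor M/(\log M)^2\rfloor$ and $Z=n^{1-2/s}$. Cut each control into $n$ pieces of equal length, and let $S_j^w(u)$ be the signature of the $j$-th piece.

Partition $\mathcal U_L$ into cells by rounding all $S^w_j$ with $1\le|w|<s$ down to multiples of $n^{-s}$. There are at most $(3n^s)^{nd^s}$ cells. Choose a representative $\bar u$ in each, and for $u$ in that cell put $\tau_j^w=S^w_j(u)-S^w_j(\bar u)$.

Fix a system. Let $\bar\Phi_j$ be its flow along the $j$-th piece of $\bar u$, and let $\bar y_j$ be the state at the start of that piece. On $B(\bar y_j,\frac12)$ define

$$\Phi^z_j=\bar\Phi_j+\sum_{w\ne\emptyset}z^{|w|}\tau^w_jV_w.$$

By Lemma B.1, $\Phi_j^1$ is the flow along the $j$-th piece of $u$. The same lemma gives, for $|z|\le Z$,

$$\|\Phi_j^z-\bar\Phi_j\|\le C_sZ^sn^{-s}+2\sum_{m\ge s}(CZ/n)^m\le C_s\,n^{-2}.$$

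Since $\|\bar\Phi_j-\mathrm{id}\|\le RL/n$, the map $\bar\Phi_j$ is $(1+4RL/n)$-Lipschitz on $B(\bar y_j,\frac14)$. By induction on $j$, the perturbed states stay within $C_se^{4RL}/n<\frac14$ of the $\bar y_j$. Thus

$$g(z)=f\big(\Phi^z_n\circ\dots\circ\Phi_1^z(y)\big)$$

is holomorphic and bounded by $1$ for $|z|\le Z$, and $g(1)=F(u)$. Its Taylor polynomial of degree $M$, evaluated at $1$, differs from $F(u)$ by at most $Z^{-M}$.

Give $\tau_j^w$ the weight $|w|$. By the chain rule, this approximation is a polynomial in the $\tau_j^w$ of weight at most $M$. Its coefficients depend only on the system and the cell. By the shuffle identity, it is on each cell a linear combination of the products

$$\prod_{j\le n}S_j^{w_j}(u),\qquad\sum_j|w_j|\le M.$$

There are at most $(M+1)^nd^M$ such products. Multiplied by the indicators of the cells, they span a space $H$, independent of the system, with

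$$\log\dim H\le M\log d+O_s(M/\log M),\qquad\operatorname{err}(H)\le e^{-(1-2/s-o(1))M\log M}.$$

Take $M=(1-o(1))\log k/\log d$, and then let $s\to\infty$.

*Lower bound.* For a word $v$ of length $m$, put $h=L/m$ and

$$\mu_v(F)=\sum_{\xi\in\{0,1\}^m}(-1)^{m-|\xi|}F\big([\xi_1he_{v_1}]*\dots*[\xi_mhe_{v_m}]\big).$$

This functional has norm at most $2^m$. By Chen's identity, $\mu_v(S^w)$ is the coefficient of the word $w$ in the tensor series $\prod_j(\exp(he_{v_j})-1)$. Hence

$$\mu_v(S^w)=h^m\mathbf 1_{v=w}\quad(|w|\le m),\qquad\sum_w|\mu_v(S^w)|=(e^h-1)^m\le e^Lh^m. \tag{3}$$

Let $a=\min(R/3,\log2/L)$ and $|w|=m$. On $\mathbb C^{m+1}$ with the $\ell^1$ norm, consider

$$Y^0\equiv1,\qquad dY^j=aY^{j-1}\,du^{w_j},\qquad Y_0^j=0\quad(1\le j\le m).$$

Its trajectories have norm at most $2$. Taking $\Omega=B(0,3)$ shows that $F_w=a^mS^w/3$ belongs to $\mathcal A$.

Suppose $\dim H\le k$, and let $m$ be minimal with $d^m>k$. Some combination $\sum_vc_v\mu_v$ of mass one vanishes on $H$. Choose $w$ with $|c_w|\ge d^{-m}$. Then

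$$\operatorname{dist}(F_w,H)\ge\tfrac13\Big(\frac{aL}{2dm}\Big)^m=e^{-(1+o(1))m\log m}.\qquad\square$$

### C.2 Proof of Proposition 2.4

For $m\ge1$ put $\omega=\pi m/(RL)$ and $F(u)=e^{-\omega}\cos(\omega Ru^1_1)$. This map lies in $\mathcal A$: take $\Omega=\{|\operatorname{Im}x|<1\}\subset\mathbb C$, $V_1=R$, and the other fields zero. Moreover $|\mu_{1\dots1}(F)|=2^me^{-\omega}$.

(a) Take $m=M+1$. By (3), $\mu_{1\dots1}$ vanishes on $H$, so $\operatorname{dist}(F,H)\ge e^{-\omega}$. The bound on the dimension also follows from (3).

(b) Let $m$ be minimal with $d^m\ge k^2$. If $M<m$, use (a). Otherwise put $TG=(\mu_v(G))_{|v|=m}$. The map $T$ kills constants and satisfies $\|TG\|_2\le2^md^{m/2}\|G\|$.

It sends the $k$ random features to independent centred Gaussian vectors. By (3), their covariance $\Sigma$ satisfies

$$h^{2m}I\preceq\Sigma\preceq d^me^{2L}h^{2m}I.$$

After multiplication by $\Sigma^{-1/2}$ they span a uniformly random $k$-dimensional subspace. The projection of a fixed unit vector onto it has mean square $k/d^m\le1/k$. So, with probability at least $1-2/k$,

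$$\operatorname{dist}(TF,TH)\ge 2^{-1/2}e^{-L}d^{-m/2}\|TF\|_2.$$

Hence $\operatorname{dist}(F,H)\ge2^{-1/2}e^{-L}d^{-m}e^{-\omega}\ge k^{-C}$. $\square$

### C.3 Proof of Proposition 2.5

Let $n=\lceil\log_2k\rceil+1$. Choose $\psi$ supported in $(-\frac12,\frac12)$, with $\psi(0)>0$ and $C^r$ norm at most $1$. For $v\in\{0,1\}^n$ take $y=0$ and

$$V_1=\partial_1,\qquad V_2=n^{-r}\sum_jv_j\,\psi(nx^1-j)\,\partial_2,\qquad f=\omega^{-r}\cos(\omega x^2),$$

where $\omega=\pi n^{r+1}/\psi(0)$ and the other fields vanish. For $s\in\{0,1\}^n$, let $u_s$ concatenate the $n$ steps $[e_1/n]*[s_je_2/n]$. Then

$$F_v(u_s)=\omega^{-r}(-1)^{v\cdot s}.$$

These $2^n\ge2k$ functions of $s$ are orthogonal for the uniform measure. A space of dimension $k$ therefore misses one of them by at least $\omega^{-r}/\sqrt2$. $\square$

### C.4 Proof of Theorem 3.5

Put $z_0=\min(1,\eta/(8L))$ and $G(v)=F(2Lzv)$. By Lemma B.2(b), Lemmas B.3 and B.4 apply to $G$. Let $K=\lceil q\log q\rceil$. Rescaling the control by $2L$ changes masses by at most $e^{CK}$, so it suffices to approximate $G$ on controls $u$ of length at most $\frac12$.

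The $r$-th term in Lemma B.4 evaluates $G$ on the polygon with the $2r+1$ vertices

$$u_{t_1}-h_1e_{i_1},\ u_{t_1},\ \dots,\ u_{t_r}-h_re_{i_r},\ u_{t_r},\ u_1.$$

Replace $G$ there by the polynomial $Q$ of Lemma B.3. The polygon has length at most $1$ when $|h_j|\le1/(4r)$. By Cauchy's estimate, the term changes by at most

$$(4r)^re^{-K}\,2^{-r}/r!\le(2e)^re^{-K}.$$

The total error is at most $6^qe^{-K}+q^{q/3}/q!$, which is below $q^{-q/2}$ for large $q$.

The mixed derivative of $Q$ is a polynomial in $u_{t_1},\dots,u_{t_r},u_1$, of degree at most $K$ and mass at most $K^qe^{C(K+q)}$. After integration, each monomial becomes $u_1^\alpha I_1$, where $I_t$ is a running form integral of depth $r$, or $I_t=1$ if $r=0$. The product rule

$$d(u^\alpha I)=u^\alpha\,dI+I\,d(u^\alpha)$$

writes this as a constant or as a combination of form integrals of depth at most $r+1\le q$. The degree does not increase, and the combination has mass at most $K+1$. Summing over $r$ and the $d^r$ choices of letters gives total mass at most $q^{Cq}$. $\square$

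### C.5 Proof of Theorem 3.3

Put

$$D=\Big\lfloor\frac{\log k}{3\log(8d\Delta)}\Big\rfloor,\qquad h=2^D,\qquad n=8^D,\qquad\delta=D^{-c_1D},\qquad c_1=\frac{\log2}{2\log d}.$$

**Step 1: many neurons are independent tree networks.** Consider the rooted tree in which each node $v$ has children $v(i,l)$, for $i\le d$ and $l\le\Delta$. Set $X^v=0$ at depth $D$. At smaller depths let

$$dX^v=\sum_i\sigma\Big(b_{v,i}+\sum_la_{v,i,l}X^{v(i,l)}\Big)du^i,\qquad X_0^v=0.$$

Let $\theta$ collect all weights and biases, each in $[-1,1]$. Let $\phi_\theta\in\mathcal B$ be the terminal value at the root.

Unfold the reservoir from neuron $j$ along the indices $\pi$, and call the resulting parameters $\theta_j$. Then $\phi_{\theta_j}$ is exactly the $j$-th component of the $D$-th Picard iterate of (2), started from $0$. Picard's estimate in the supremum norm gives, for large $k$,

$$\|X_1^j-\phi_{\theta_j}\|\le C^{D+1}/D!\le\delta. \tag{4}$$

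The unfoldings of neurons $1,\dots,n$ contain at most $n(d\Delta)^D\le k^{1/3}$ nodes of depth less than $D$. Revealing the indices one at a time shows that these nodes are distinct neurons with probability at least $1-k^{-1/3}$. Condition on such a $\pi$. Then $\theta_1,\dots,\theta_n$ are independent and uniform.

We need two facts about $\phi_\theta$, with constants independent of $D$.

First, give the state space of the tree the norm $(\Delta/\kappa)\|\cdot\|_\infty$. This shows $\phi_\theta\in C\cdot\mathcal A(R',L)$, with $R'=(\Delta/\kappa)\sup|\sigma|$. By Theorem 2.3, all $\phi_\theta$ lie within $\delta$ of one space $H$ of dimension at most $h$.

Second, Gronwall's lemma in the supremum norm gives $\rho\in(0,1]$ such that complex perturbations of $\theta$ of size $\rho$ keep all arguments of $\sigma$ in its strip. So $\theta\mapsto\phi_\theta(u)$ is holomorphic on the $\rho$-neighbourhood of the cube, and bounded uniformly in $u$. By Cauchy's estimates, $\theta\mapsto\phi_\theta$ is holomorphic as a map into $\mathcal B$.

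**Step 2: the reservoir spans most tree networks.** Call $\theta$ *covered* if

$$\Big\|\phi_\theta-\sum_{j\le n}\beta_j\phi_{\theta_j}\Big\|\le(h+1)\delta\quad\text{for some }\beta\text{ with }|\beta|\le h.$$

Among any $n+1$ parameters, all but at most $h$ are covered by the other $n$. To see this, choose $\delta$-approximants in $H$, and select from them a basis of their span whose determinant has maximal modulus. By Cramer's rule, the other approximants have coefficients of modulus at most $1$ in this basis.

By exchangeability, an independent uniform $\theta$ is uncovered with probability at most $h/(n+1)\le4^{-D}$. By Markov's inequality, with probability at least $1-2^{-D}$ the uncovered set has normalized measure at most $2^{-D}$. Fix such a reservoir. The total failure probability is at most $k^{-c}$, and the rest of the proof is deterministic.

Define a seminorm on $\mathcal B$ by

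$$p(F)=\inf_{\beta_0,\beta}\big(\|F-\beta_0-\beta\cdot X_1\|+\delta|\beta|\big).$$

It vanishes on constants and satisfies $p\le\|\cdot\|$. By (4), every covered $\theta$ has $p(\phi_\theta)\le(3h+1)\delta\le\sqrt\delta$. Let $\mu$ be any linear functional on $\mathcal B$ with $|\mu|\le p$.

**Step 3: form integrals.** We claim that there is a constant $\vartheta>0$ such that

$$|\mu(I)|\le C^{m+r}\delta^{\vartheta} \tag{5}$$

for every form integral $I$ of degree $m$ and depth $r\le D/(4d(\Delta+1))$.

Let $I$ have letters $i_j$ and multi-indices $\alpha_j$, and put $m_j=|\alpha_j|$. Let $v_r$ be the root, and define

$$v_{j-1}=v_j(i_j,1)\quad(2\le j\le r),\qquad w_j=v_j(i_j,2)\quad(1\le j\le r).$$

These $2r$ nodes have depth less than $D$. They carry $P=2rd(\Delta+1)$ parameters, which we call *active*. We have $2^{-D}\le4^{-P}$. By Fubini's theorem, the other parameters can be fixed so that the uncovered part of the active cube has measure at most $4^{-P}$. Lemma A.2 then gives

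$$|\mu(\phi_\theta)|\le C\delta^\vartheta \tag{6}$$

on every active polydisc of radius $\rho/4$ centred in $[-\frac12,\frac12]^P$.

Now specialize the active parameters, using complex variables $s_j,x_j$ of modulus less than $\rho/4$.

- At $v_j$, channel $i_j$ has a bias $b_j\in[-\frac12,\frac12]$ with $|\sigma^{(m_j+1)}(b_j)|\ge c^{m_j+1}m_j!$. For $j=1$, add $s_1$ to this bias.
- The weight from $w_j$ into $v_j$ is $x_j$. For $j\ge2$, the weight from $v_{j-1}$ into $v_j$ is $s_j$.
- The biases at $w_j$ are arbitrary in $[-\frac12,\frac12]$.
- All other active parameters are zero.

This disconnects the rest of the tree. Moreover $X^{w_j}_t=\xi_j\cdot u_t$, where $\xi_j$ is an arbitrary point of $J^d$ and $J=\sigma([-\frac12,\frac12])$ is an interval of positive length.

Differentiating successively in $s_r,\dots,s_1$ at zero yields

$$\partial_{s_1}\cdots\partial_{s_r}\phi_\theta\big|_{s=0}=\int_{t_1<\dots<t_r}\prod_j\sigma'(b_j+x_j\,\xi_j\cdot u_{t_j})\,du^{i_j}_{t_j}.$$

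Take the coefficient of $\prod_jx_j^{m_j}$. By (6), Cauchy's estimate and the choice of the $b_j$,

$$\Big|\mu\Big(\int_{t_1<\dots<t_r}\prod_j(\xi_j\cdot u_{t_j})^{m_j}\,du^{i_j}_{t_j}\Big)\Big|\le C^{m+r}\delta^\vartheta\qquad\text{for all }\xi_j\in J^d.$$

The expression inside the modulus is a polynomial in the $\xi_j$, of degree at most $m_j$ in each coordinate of $\xi_j$. A univariate polynomial of degree $l$ has coefficients at most $C^l$ times its supremum on $J$. Applying this in each coordinate bounds all coefficients of our polynomial, at the cost of a factor $C^{dm}$. The coefficient of $\prod_j\xi_j^{\alpha_j}$ is a positive integer multiple of $\mu(I)$. This proves (5).

**Step 4: all analytic systems.** Let $F\in\mathcal A$ and $F_z(u)=F(zu)$. Put $q=\lfloor c_2D\rfloor$, with $c_2$ a small constant. By Theorem 3.5 and (5), for $z\in[0,z_0]$,

$$|\mu(F_z)|\le q^{-q/2}+q^{Cq}D^{-c_1\vartheta D}\le2q^{-q/2}.$$

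By Lemma B.2(a), $z\mapsto F_z$ is a holomorphic map into the unit ball of $\mathcal B$ on a fixed neighbourhood of $[0,1]$. Lemma A.1 therefore gives $|\mu(F)|\le q^{-cq}$.

By the Hahn–Banach theorem, $\mu$ can be chosen with $\mu(F)=p(F)$. Since $q$ is of order $\log k$, we obtain $p(F)<\varepsilon_k$ after decreasing $c$. The definition of $p$ now supplies a readout with error at most $\varepsilon_k$ and $|\beta|\le1/\delta\le\varepsilon_k^{-C}$. Stopping the control gives the estimate at all times. $\square$

### C.6 Proof of Corollary 3.4

We use [18, Theorem 11.3]. Suppose the regression function is bounded by $1$ and the conditional variance is at most $1$. Then clipped least squares over a linear space of dimension $k+1$ has expected squared error at most $C(k+1)(1+\log n)/n$, plus $8$ times the best squared approximation error.

By Theorem 3.3, the latter term is at most $8\varepsilon_k^2$. Our choice of $k$ gives $\varepsilon_k^2=n^{-2+o(1)}$ and $(k+1)(1+\log n)\le n^{C/\log\log n}$. $\square$
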